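# Output-Sensitive Unbiased Flow Rounding using Random Walks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show how to round a fractional flow to a random integral flow with exactly the same expectation, without reading most of it. Let $f\ge 0$ be an $st$-flow of integer value $F$ in an acyclic graph of depth $D$, and let $L=\|f\|_1$. Suppose that at any vertex already reached we can read the outflow and draw an outgoing edge, with its value, in proportion to $f$. For $0<\delta\le 1$ we compute an integral $st$-flow $g$ with $\mathbf{E}g=f$ and $g\le\lceil f+\delta\rceil$ in time $O(L\log(FD)\log(FD/\delta))$, however large the graph is. With probability at least $1-\delta$, every edge receives $\lfloor f\rfloor$ or $\lceil f\rceil$. For $\delta\le 1/4$, we show that $\Omega(\min\{m,L\log(1/\delta)\})$ queries can be necessary on graphs with $m$ edges.

For an explicitly given flow with integer excesses, possibly with cycles, no $\delta$ is needed. After $O(m)$ preprocessing we draw an unbiased rounding, as a list of changes to the nearest integer vector, in time $O(1+M\log^2 m)$, where $M$ is the expected length of that list. In particular, after linear preprocessing, a permutation whose mean is a given $n\times n$ doubly stochastic matrix takes time $O(n\log^2 n)$.

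We also obtain an unbiased rounding on $n$ vertices in total time $O(m+n\log^2 m)$, compared with the previous bound of $O(m\log(n^2/m))$. All our running times are in expectation and assume unit-cost arithmetic.

**Keywords:** Flow rounding, dependent rounding, random walks, sublinear algorithms

## 1. INTRODUCTION

Numerical algorithms for flow problems return fractional solutions, while their applications often call for paths, matchings or schedules. A useful way to pass from one to the other is *unbiased rounding*, which produces a random integral flow whose mean is the fractional one. It preserves every linear cost in expectation, including costs that the algorithm is never shown. The standard method cancels cycles of fractional edges in random directions, and the fastest implementation we know of, due to Kang and Payor [KP15], takes time $O(m\log(n^2/m))$. It handles every fractional edge, even when the answer is a few short paths in a very large graph.

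Lee, Rao and Srivastava [LRS13, Theorem 5] round their approximate maximum flows differently, by a procedure which they credit to Lau and Kwok and which builds on [GKK10]. It takes a random walk along the flow not yet rounded, augments along the resulting path, and repeats. This touches only the edges that the walks visit, but it is biased. If three parallel edges carry flows $1,\frac12,\frac12$, then the saturated edge is used with probability only $\frac12+\frac12\cdot\frac23=\frac56$. A whole walk has the right mean, but its loops must be discarded to respect the capacities. We ask whether a rounding can be as local as this walk and still be exactly unbiased.

Our answer rests on the following procedure. Keep an integral flow $g$ with the same excesses as $f$, so that $f-g$ is a circulation. Mark a random set of its arcs, of random size. Walk from one marked arc to a second, and from there to a third. Erase the loops from each of the two legs. If the legs still cross, they enclose a closed walk, and we push one unit around a random half of it.

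With the right rule for erasing loops, the expected change in $g$ is *exactly* proportional to $f-g$. Halving the bias in this way costs only a logarithmic factor more than the total volume of $f$ and $g$, regardless of how slowly the walk mixes. The bias never reaches zero by itself, so we start the process in a way that cancels what remains. We give two such starts, and they lead to two algorithms.

The first algorithm is for acyclic $st$-flows that can only be explored forwards from the source. Drawing $F$ independent paths takes $L=\|f\|_1$ steps in expectation and ignores capacities. For a factor $O(\log(FD)\log(FD/\delta))$ more, where $D$ bounds the path length, we obtain $F$ paths with the same mean that use no edge more than $\lceil f(e)+\delta\rceil$ times (Theorem 3). The size of the graph does not enter the bound. The result therefore applies to Markov chains with exponentially many states, provided their marginal and transition probabilities can be evaluated (Corollary 1). In this model the factor $\log(1/\delta)$ is unavoidable, and $\delta=0$ can require $\Omega(m)$ queries (Theorem 4).

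The second algorithm is for arbitrary flows with integer excesses, and uses $O(m)$ preprocessing to build sampling tables. It always rounds each edge up or down, and takes time $O(1+M\log^2m)$ per sample, where $M$ is the $\ell_1$ distance from $f$ to the nearest integer vector (Theorem 5). On a simple $d$-regular bipartite graph stored in adjacency arrays it needs no preprocessing. There it finds a perfect matching containing each edge with probability exactly $1/d$ in time $O(n\log n\log d)$.

Finally, a combinatorial step that makes $M$ small gives a total time of $O(m+n\log^2m)$ (Theorem 6). This is linear on simple graphs with $m\ge n\log^2n$, whereas the bound of [KP15] is linear only when $m=\Omega(n^2)$.

### 1.1 Related Work

Sampling paths independently from a flow goes back to Raghavan and Thompson [RT87]. Unbiased cycle canceling underlies the dependent rounding of Gandhi et al. [GKPS06], which also gives negative correlation at each vertex; we make no such claim. Rounding along Euler tours appears in [Coh95, COS01], and we use it in Sections 4 and 7.

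Goel, Kapralov and Khanna [GKK10] find a perfect matching in a regular bipartite graph in time $O(n\log n)$. After linear preprocessing, they find one in the support of a doubly stochastic matrix in time $O(n\log^2n)$. These algorithms, and the flow roundings in [LRS13, Mad13], do not guarantee the marginals. One can obtain exact marginals by first computing a full Birkhoff–von Neumann decomposition, which takes time $O(mn\log^2 n)$ in [GKK10].

Combinatorial Bernoulli factories [NPS21, NPS22, PN26] also produce unbiased flows and matchings. They address a different model, in which each edge is a coin of unknown bias. We are allowed to read values, and our aim is to avoid most of the edges altogether.

The representation of a stationary chain by the loops erased from its trajectory is classical [Kal06]. Elimination in a random order is used in the Laplacian solvers of [KS16, CKK⁺18], and walks stopped at a random set of terminals are used to sample Schur complements in [DGGP19]. Our cycle sampler draws on all three ideas.

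## 2. PRELIMINARIES AND NOTATION

### 2.1 Flows and Roundings

Let $G=(V,E)$ be a finite directed multigraph with $n$ vertices and $m$ edges, without self-loops or isolated vertices. Undirected edges may be oriented arbitrarily. For $f\in\mathbf{R}^E$, let $f^+(v)$ be the sum of $f$ over the edges leaving $v$. The *excess* at $v$ is $f^+(v)$ minus the sum over the edges entering $v$.

A *flow* is a vector whose excesses are all integers, and a *circulation* is one whose excesses are all zero. An $st$-flow of fractional value becomes a circulation on adding an edge from $t$ to $s$. A *rounding* of a flow $f$ is an integral vector $g$ with the same excesses and $\lfloor f\rfloor\le g\le\lceil f\rceil$. A random rounding is *unbiased* if $\mathbf{E}g=f$.

Arithmetic, floors, comparisons and uniform random reals have unit cost, and dictionary operations take constant expected time. A fixed distribution on $k$ items can be sampled in constant time after $O(k)$ preprocessing [Vos91]. In running times, $\log x$ means $\max\{1,\ln x\}$.

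### 2.2 Random Walks on Circulations

Let $w\ge0$ be a circulation on a directed graph, whose edges we call *arcs*. The *$w$-walk* is a Markov chain on the arcs of positive weight. From an arc with head $v$, it moves to an arc $a$ leaving $v$ with probability $w(a)/w^+(v)$. Arcs of weight zero are never visited and contribute nothing to the sums below.

For a walk $\omega=(a_0,\dots,a_\ell)$, we call $a_0,a_\ell$ its *ends* and $a_1,\dots,a_{\ell-1}$ its *interior*. The vector $[\omega]$ counts the occurrences of each arc among $a_0,\dots,a_{\ell-1}$. If $a_0=a_\ell$, then $\omega$ is *closed* and $[\omega]$ is a circulation. For a set $S$ of arcs, an *$S$-leg* from $a\in S$ is the $w$-walk started at $a$ and stopped at the first positive time at which it is in $S$. We need a form of Kac's formula [Kac47].

**LEMMA 1.** *The $S$-legs $\omega_a$ are almost surely finite, and:*

*(i) $\sum_{a\in S}w(a)\Pr(\omega_a\text{ ends at }z)=w(z)$ for every $z\in S$.*

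*(ii) $\sum_{a\in S}w(a)\,\mathbf{E}[\omega_a]\le w$, with equality if $S$ meets every directed cycle.*

PROOF. Conservation says that $w$ is stationary. A finite chain with a positive stationary measure splits into recurrent classes, and its time reversal has the same classes. In particular, legs are finite.

By reversing paths, the left side of (i) is $w(z)$ times the probability that the reversed chain from $z$ visits $S$ at a positive time. This probability is one. Likewise, coordinate $e$ of the left side of (ii) is $w(e)$ times the probability that the reversed chain from $e$ is ever in $S$. This is one if the class of $e$ meets $S$, and zero otherwise. Every class contains a directed cycle. □

Suppose that drawing the successor of $a$ takes expected time $c(a)\ge1$, and define the *work* of $w$ to be $W=\sum_aw(a)c(a)$. By Lemma 1(ii), every set $S$ satisfies

$$\sum_{a\in S}w(a)\,\mathbf{E}(\text{time to draw }\omega_a)\le W. \tag{1}$$

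### 2.3 The Residual Graph

Let $h\ge0$ be a flow and let $g\ge0$ be integral. The *residual graph* has one arc for each edge $e$, of weight $w(e)=|h(e)-g(e)|$. This arc is *forward* if $h(e)\ge g(e)$, and is *reversed* otherwise. Pushing one unit along an arc of positive weight moves $g(e)$ by one in the direction of $h(e)$. If $g$ and $h$ have the same excesses, then $w$ is a circulation.

We never build this graph. Instead we use an *envelope*, which is a vector $u\ge h$ supporting three operations in constant time: reading $u^+(v)$, drawing an edge out of $v$ in proportion to $u$, and reading $u(e)$ and $h(e)$ for an edge already seen. We store $g$ as $g(e)$ tokens for each edge $e$, held both in a global array and in an array at the head of $e$.

To step out of $v$, let $\lambda(v)$ be $u^+(v)$ plus the number of tokens at $v$, and repeat the following trial until it accepts.

- With probability $u^+(v)/\lambda(v)$, draw an outgoing edge $e$, and accept its arc with probability $\max\{0,h(e)-g(e)\}/u(e)$.
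- Otherwise draw a uniform token at $v$, belonging to an edge $e$, and accept its arc with probability $\max\{0,g(e)-h(e)\}/g(e)$.

A trial accepts each arc $a$ out of $v$ with probability $w(a)/\lambda(v)$, so a step takes $\lambda(v)/w^+(v)$ trials in expectation. The arcs entering $v$ have total weight $w^+(v)$. Therefore

$$W=O\Big(\sum_v\lambda(v)\Big)=O(\|u\|_1+\|g\|_1). \tag{2}$$

## 3. THE CYCLE ALGORITHM

This section shows how to sample circulations with entries at most $2$ whose mean is proportional to $w$. An excursion of the $w$-walk has the right mean on its component, but may use an arc arbitrarily often. We instead assemble excursions from short pieces, joining two loop-free pieces at a time. Each join erases a closed walk with entries at most $2$. We will see that a random one of these joins can be sampled without performing most of the others.

Fix a set $A$ of $N$ arcs, called *anchors*, which meets every directed cycle, and give the anchors distinct ranks. Consider walks whose ends do not occur in their interior, as is true of all legs. Call such a walk *simple* if its interior arcs are distinct. A simple walk $\omega$ has $[\omega]\le1$.

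We define a simple walk $\operatorname{red}(\omega)$ with the same ends as $\omega$. If the interior of $\omega$ contains no anchor, then $\omega$ is already simple, and $\operatorname{red}(\omega)=\omega$. Otherwise, let the *pivot* $z$ be the interior anchor of least rank. Let $\omega'$ be the part of $\omega$ up to the first occurrence of $z$, and let $\omega''$ be the part from the last occurrence. Set

$$\operatorname{red}(\omega)=\operatorname{join}(\operatorname{red}(\omega'),\operatorname{red}(\omega'')).$$

Here $\operatorname{join}(\alpha,\beta)$ is the concatenation of $\alpha$ and $\beta$ if their interiors are disjoint. If they are not, it follows $\alpha$ to the first arc common to both interiors, and follows $\beta$ from that arc on. The result is simple. Moreover,

$$\operatorname{cyc}(\alpha,\beta):=[\alpha]+[\beta]-[\operatorname{join}(\alpha,\beta)]$$

is either zero or the count vector of a closed walk. It is thus a circulation with entries in $\{0,1,2\}$. Note that $\operatorname{red}(\omega)$ depends on the ranks only through the relative order of the anchors in the interior of $\omega$.

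**LEMMA 2 (FAST REDUCTION).** *For a leg $\omega$ with $\ell$ steps, $\operatorname{red}(\omega)$ can be computed in expected time $O(\ell)$.*

We prove this after analyzing the algorithm.

> **Algorithm Cycle**
>
> Input: circulation $w$, anchor set $A$ of size $N$, anchor $a$ with $w(a)>0$.
>
> 1. Choose $K$ uniformly from $\{1,\dots,N\}$, a uniform $K$-subset $S\subseteq A$ containing $a$, and a uniform ranking of $A\setminus S$.
> 2. Draw an $S$-leg $\alpha$ from $a$, and let $z$ be the arc at which it ends. If $z=a$, output $[\operatorname{red}(\alpha)]$.
> 3. Otherwise draw $S$-legs from $z$ until one, $\beta$, is not closed. Output $\operatorname{cyc}(\operatorname{red}(\alpha),\operatorname{red}(\beta))$.

**THEOREM 1.** *The output $C_a$ of* Cycle *is a circulation with entries in $\{0,1,2\}$, supported on arcs of positive weight. If $T_a$ is the running time, then*

$$\sum_{a\in A}w(a)\,\mathbf{E}C_a=w\qquad\text{and}\qquad\sum_{a\in A}w(a)\,\mathbf{E}T_a=O(W\log N).$$

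PROOF. The first assertion follows from the construction. To compute the mean, fix an ordering $z_1,\dots,z_N$ of $A$ by increasing rank, and put $S_K=\{z_1,\dots,z_K\}$. Writing $\omega_{K,a}$ for an $S_K$-leg from $a$, define

$$R_K=\sum_{a\in S_K}w(a)\,\mathbf{E}[\operatorname{red}(\omega_{K,a})].$$

Then $R_0=0$. An $A$-leg is its own reduction, so $R_N=w$ by Lemma 1(ii). For $a,z\in S_K$, let $C$ be the output of steps 2 and 3 started from $a$ with $S=S_K$ and this ranking, and put

$$\Delta_K(a,z)=w(a)\,\mathbf{E}\big(C\cdot\mathbf 1\{\alpha\text{ ends at }z\}\big).$$

We claim that

$$R_K-R_{K-1}=\sum_{a\in S_K}\Delta_K(a,z_K). \tag{3}$$

Write $z=z_K$. If $w(z)=0$, both sides vanish. Otherwise, let $q_z$ be the probability that an $S_K$-leg from $z$ is not closed. Lemma 1(i) gives

$$\sum_{a\in S_K\setminus\{z\}}w(a)\Pr(\omega_{K,a}\text{ ends at }z)=w(z)q_z. \tag{4}$$

Let $\beta$ be an $S_K$-leg from $z$ conditioned not to be closed, and set

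$$Q=\sum_{a\in S_{K-1}}w(a)\,\mathbf{E}[\operatorname{red}(\omega_{K,a})]+w(z)q_z\,\mathbf{E}[\operatorname{red}(\beta)],$$

omitting the last term if $q_z=0$. Splitting the legs from $z$ according to whether they are closed shows that $R_K=Q+\Delta_K(z,z)$.

Now consider an $S_{K-1}$-leg from $a\in S_{K-1}$. It begins with an $S_K$-leg $\alpha$, and stops there unless $\alpha$ ends at $z$. In that case it continues with some closed legs at $z$, followed by a copy of $\beta$ independent of $\alpha$. Its pivot is then $z$, so its reduction has count vector

$$[\operatorname{red}(\alpha)]+[\operatorname{red}(\beta)]-\operatorname{cyc}(\operatorname{red}(\alpha),\operatorname{red}(\beta)).$$

Summing over $a$, and using (4) for the middle term, gives $R_{K-1}=Q-\sum_{a\in S_{K-1}}\Delta_K(a,z)$. This proves (3).

Next, take the ordering uniformly at random. The array $\Delta_K(\cdot,\cdot)$ depends only on the set $S_K$ and the ordering of $A\setminus S_K$. Given these, $z_K$ is uniform in $S_K$. Since each anchor belongs to $S_K$ with probability $K/N$,

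$$\mathbf{E}(R_K-R_{K-1})=\frac1K\,\mathbf{E}\sum_{a,z\in S_K}\Delta_K(a,z)=\frac1N\sum_{a\in A}w(a)\,\mathbf{E}(C_a\mid K).$$

Summing over $K$ proves the formula for the mean.

For the running time, fix $S$, and let $t_z$ be the expected time to draw an $S$-leg from $z$. Weight each start $a\in S$ by $w(a)$. By (1), the legs of step 2 have total weighted cost at most $W$. The identity (4) holds for every $z\in S$, so step 3 is entered at $z$ with total weight $w(z)q_z$. By Wald's identity it then costs $t_z/q_z$. Its total weighted cost is thus at most $\sum_{z\in S}w(z)t_z\le W$.

Conditioning on $a\in S$ multiplies these bounds by $N/K$. Averaging over $K$ gives

$$\frac1N\sum_{K=1}^N\frac NK\cdot2W=O(W\log N).$$

The remaining work is linear in the lengths of the legs, because step 1 can be carried out lazily. If $j$ anchors have been seen and $i$ of them are in $S$, a new anchor joins $S$ with probability $(K-i)/(N-j)$. Once the legs are drawn, we randomly order only the anchors seen outside $S$, and apply Lemma 2. □

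PROOF OF LEMMA 2. Give non-anchors rank $\infty$. After linear preprocessing, the first and last positions of minimum rank in any interval can be found in constant time [BF00]. We can therefore run the recursion from the top down in time $O(\ell)$, postponing the joins. At each call we delete everything after the first occurrence of the pivot, up to and including its last occurrence. This leaves a walk $\bar\omega$ and a binary tree of calls. Each call owns an interval of $\bar\omega$, and its pivot occurs exactly once in the interior of that interval.

Suppose interior positions $i<j$ of $\bar\omega$ hold the same arc. Consider the deepest call whose interior contains both. It is not a leaf, since leaves are simple, and its pivot is at neither $i$ nor $j$. Hence the pivot lies between them, at the unique position of minimum rank in $[i,j]$. We call this call the *owner* of $(i,j)$. One range minimum query on $\bar\omega$ finds it.

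We now perform the joins from the bottom up. Keep the surviving positions in a linked list, and keep a linked list of the surviving interior occurrences of each arc. File every pair of consecutive occurrences with its owner.

When a call is reached, the survivors in its interval on the two sides of its pivot form the two simple walks to be joined. The arcs common to their interiors correspond exactly to the pairs filed at this call whose members both survive. Among those pairs, if any, choose $(i,j)$ with least $i$, and delete the survivors in $(i,j]$. This performs the join.

Each deletion creates at most one new pair to file. Thus there are $O(\ell)$ pairs in total, and each is examined at most once. □

## 4. THE DRIFT ALGORITHM

We next use Cycle to move an integral flow $g\ge0$ toward a target $h\ge 0$ with the same excesses and envelope $u$. There are two modes, which differ in the choice of anchors in the residual graph.

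- In *acyclic mode*, $G$ is acyclic and the anchors are the reversed arcs, whose number we maintain. Put $\Lambda=\|g\|_1$.
- In *global mode*, all $m$ arcs are anchors. We assume that $m$ and $\|u\|_1$ are known, and that an edge can be drawn from all of $E$ in proportion to $u$ in constant time. Put $\Lambda=\|g\|_1+\|u\|_1$.

In either mode, one trial as in Section 2.3, made with the global tables, selects each anchor $a$ with probability $w(a)/\Lambda$ and otherwise selects nothing.

We also need to *halve* a circulation $C$ with entries in $\{0,1,2\}$. The arcs with $C=1$ have even undirected degree at every vertex. Orienting them along closed trails gives a circulation $o$ that is $\pm1$ on these arcs and zero elsewhere. With a uniformly random sign, $(C\pm o)/2$ is a $0/1$ circulation of mean $C/2$. It takes time linear in the support of $C$ to compute.

> **Algorithm Drift**
>
> Input: target $h$, integral flow $g$, weight $\theta\in(0,1]$.
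>
> While $\theta<1$:
>
> 1. Set $\tau=\min\{1/(2\Lambda),\,1-\theta\}$.
> 2. Select at most one anchor of the current residual graph, taking $a$ with probability $2\tau w(a)$.
> 3. If $a$ was selected, run Cycle from $a$, halve its output, and update $g$ by pushing one unit along each resulting arc.
> 4. Replace $\theta$ by $\theta/(1-\tau)$.
>
> Output $g$.

Let $\Phi_h(g)$ be the sum over all edges of the distance from $g(e)$ to the interval $[\lfloor h(e)\rfloor,\lceil h(e)\rceil]$.

**THEOREM 2.** *In either mode,* Drift$(h,g,\theta)$ *outputs an integral flow $g^*$ with the excesses of $h$ such that:*

*(a) $\mathbf{E}g^*=\theta g+(1-\theta)h$;*

*(b) $\min\{g,\lfloor h\rfloor\}\le g^*\le\max\{g,\lceil h\rceil\}$;*

*(c) $\mathbf{E}\Phi_h(g^*)\le\theta\,\Phi_h(g)$.*

*If there are never more than $N$ anchors, its expected running time is*

$$O\big(1+(\|u\|_1\ln(1/\theta)+\|g\|_1)\log N\big).$$

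PROOF. Write $g_i,\theta_i,\tau_i,\Lambda_i$ for the values in iteration $i$. Every update adds a circulation, and moves each affected coordinate by one in the direction of $h$. This preserves the excesses and gives (b). By (b), $\Lambda_i$ is bounded, so $\theta_i$ reaches exactly $1$ after a bounded number of iterations.

By Theorem 1, conditionally on the past, iteration $i$ pushes along the arc of $e$ with probability $\tau_iw(e)$. Hence

$$\mathbf{E}(g_{i+1}-g_i\mid\text{past})=\tau_i(h-g_i). \tag{5}$$

It follows that $\theta_i(g_i-h)$ is a martingale. Its final value is $g^*-h$, which proves (a).

An edge at distance $j>0$ from its interval moves one unit closer with probability $\tau_iw(e)\ge\tau_ij$, and an edge in its interval stays there. So $\theta_i\Phi_h(g_i)$ is a supermartingale, which proves (c).

By Theorem 1 and (2), iteration $i$ has conditional expected cost

$$O\big(1+\tau_i(\|u\|_1+\|g_i\|_1)\log N\big).$$

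The constant term can be absorbed in all but the last iteration, since there $2\tau_i\Lambda_i=1$. As $\prod_i(1-\tau_i)=\theta$, we have $\sum_i\tau_i\le\ln(1/\theta)$. Finally, summing (5) over all edges and iterations gives

$$\mathbf{E}\sum_i\tau_i\|g_i\|_1=\|h\|_1\,\mathbf{E}\sum_i\tau_i+\|g\|_1-\mathbf{E}\|g^*\|_1\le\|u\|_1\ln(1/\theta)+\|g\|_1.$$

The time bound follows. □

## 5. THE LOCAL ALGORITHM

In this section $G$ is acyclic, every $st$-path has at most $D$ edges, and $f\ge0$ is an $st$-flow of integer value $F\ge1$. We put $L=\|f\|_1$, so that $F\le L\le FD$. The algorithm knows $s,t,F,D$ and has *local access* to $f$. That is, a query at a vertex $v$ already seen returns $f^+(v)$ and, if this is positive, an outgoing edge drawn in proportion to $f$, together with its head and its value.

Following random outgoing edges from $s$ gives an $st$-path. By induction along a topological order, it contains each edge $e$ with probability $f(e)/F$. The sum of $F$ such paths is thus unbiased. Running Drift keeps it unbiased and makes it very likely to respect the capacities.

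We cannot simply discard an attempt that fails, since that would introduce bias. Instead, we mix each failed attempt into the target with a tiny weight. This is where the allowance $\delta$ is used.

> **Algorithm LocalRound**
>
> Input: local access to $f$, value $F$, depth bound $D$, parameter $\delta\in(0,1]$.
>
> 1. For $j=1,2,\dots$, let $p_j$ be the sum of $F$ fresh random paths, and set $g_j=\text{Drift}(f,p_j,\delta/(4FD))$. Stop at the first index $J$ with $g_J\le\lceil f\rceil$.
> 2. With $\theta_j=2^{-j}\delta/(FD)$, set
> $$h=\frac{\big(1-\sum_{j\le J}\theta_j\big)f+\sum_{j<J}\theta_jg_j}{1-\theta_J}.$$
> 3. Output $\text{Drift}(h,g_J,\theta_J)$.
>
> All calls use acyclic mode, with the target as its own envelope.

**THEOREM 3.** *Given local access to an acyclic $st$-flow $f$ as above,* LocalRound *outputs an integral $st$-flow $g\ge0$ of value $F$ with $\mathbf{E}g=f$ and $g\le\lceil f+\delta\rceil$. With probability at least $1-\delta$, it is a rounding of $f$. The expected running time is*

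$$O\big(L\log(FD)\log(FD/\delta)\big).$$

PROOF. The flows $g_j$ are independent and identically distributed, and $\mathbf{E}g_j=f$ by Theorem 2(a). Since $\Phi_f(p_j)\le\|p_j\|_1+L$, Theorem 2(c) gives

$$\Pr(g_j\text{ is not a rounding of }f)\le\mathbf{E}\Phi_f(g_j)\le\frac{\delta}{4FD}\cdot2L\le\frac\delta2. \tag{6}$$

In particular, $\mathbf{E}J\le2$. The test in step 1 only involves the support of $g_j$.

The target $h$ is a convex combination of $st$-flows of value $F$. Given the outcome of step 1, the output has mean

$$\theta_Jg_J+(1-\theta_J)h=f+\sum_{j\ge1}\theta_j(g_j-f)\,\mathbf 1\{J\ge j\}.$$

The event $J\ge j$ is independent of $g_j$, so every term of this absolutely summable series has mean zero. Thus $\mathbf{E}g=f$.

Every nonnegative integral $st$-flow of value $F$ in $G$ is a sum of $F$ paths, and so has $\ell_1$ norm at most $FD$. Hence $h=cf+y$, where $0\le c\le1$ and $y\ge0$ satisfies

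$$\|y\|_1\le\frac{FD\sum_{j<J}\theta_j}{1-\theta_J}\le\delta\cdot\frac{1-2^{1-J}}{1-2^{-J}}\le\delta.$$

In particular $h\le f+\delta$, and Theorem 2(b) gives $g\le\lceil f+\delta\rceil$. If $g_1$ is a rounding of $f$, then $J=1$ and $h=f$, so the output is a rounding as well. By (6), this has probability at least $1-\delta$.

There are never more than $FD$ anchors. Each attempt in step 1 therefore meets the stated time bound, and by Wald's identity so does the whole step. Wald's identity also gives $\mathbf{E}\sum_{j\le J}\|g_j\|_1\le2L$. We can thus store $y$ and build its sampling tables in expected time $O(L)$, which makes $h=cf+y$ an envelope. Finally, $\|h\|_1\le L+1$, $\mathbf{E}\|g_J\|_1\le2L$ and $\mathbf{E}\ln(1/\theta_J)=O(\log(FD/\delta))$. So step 3 also meets the bound. □

When $f\le1-\delta$, the output always consists of $F$ edge-disjoint paths. For larger values of $f$, the theorem is a method of balanced sampling.

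**COROLLARY 1.** *Let $X_0,\dots,X_T$, with $T\ge1$, be a Markov chain on a finite state space. Suppose that we can simulate its start and its steps, and evaluate its transition probabilities and its marginals $\Pr(X_i=x)$, in unit time. For $0<\delta\le1$, we can produce $F$ trajectories in expected time $O(FT\log(FT)\log(FT/\delta))$ with the following properties.*

*At each time, a state or transition of probability $p$ is used $Fp$ times in expectation, and never more than $\lceil Fp+\delta\rceil$ times. With probability at least $1-\delta$, all these counts lie in $\{\lfloor Fp\rfloor,\lceil Fp\rceil\}$.*

PROOF. Form the time-expanded graph, replace each pair $(i,x)$ by an edge, and add a source and a sink. Give each edge $F$ times the probability that the chain uses it. Apply Theorem 3 with $D=2T+3$, and decompose the output into paths. □

REMARK 1. The corollary concerns the counts of states and transitions. It does not assert that an individual output trajectory has the law of the chain.

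We now show that the allowance $\delta$, and its logarithmic cost, are forced by the model.

**THEOREM 4.** *Let $F,D\ge2$ and $k\ge1$ be integers, and let $0\le\delta\le1/4$. Consider any local algorithm that outputs an integral flow with $\mathbf{E}g=f$ and $g\le\lceil f+\delta\rceil$ on every acyclic instance. On some instance with $L=FD$ and $m=(k+1)FD$, it makes $\Omega(\min\{m,L\log(1/\delta)\})$ queries in expectation.*

PROOF. The instance consists of internally disjoint $st$-paths of length $D$. There are $kF$ *main* paths carrying $(1-\delta)/k$ each, and $F$ further paths carrying $\delta$ each. Let $T$ be the expected number of queries on this instance. Call a path *explored* once its $(D-1)$st edge has been returned. By Markov's inequality, with probability at least $1/2$ the algorithm halts having explored at most $q=2T/(D-1)$ paths.

Form a second instance by choosing $k$ main paths uniformly at random, identifying their last internal vertices, and replacing their last edges by one new edge $e^*$. This edge carries $1-\delta$. The guarantees give $g(e^*)\le1$, and hence $\Pr(g(e^*)=0)\le\delta$.

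Couple the two executions so that they agree until a chosen path is explored. If none is explored, the output omits $e^*$. Suppose that $q\le kF/4$. Then any fixed set of at most $q$ paths avoids the chosen ones with probability at least

$$\Big(1-\frac{k}{kF-q}\Big)^q\ge\Big(1-\frac4{3F}\Big)^q\ge e^{-3q/F},$$

and so $\delta\ge\frac12e^{-3q/F}$. In all cases, therefore, $q\ge F\min\{k/4,\frac13\ln\frac1{2\delta}\}$, which gives the bound on $T$. □

## 6. THE EXACT ROUNDING ALGORITHM

Now let $f$ be an arbitrary flow, given explicitly. Let $\bar f$ be the nearest integer vector, with ties rounded down. Reverse the edges on which $f<\bar f$, and put $\phi=|f-\bar f|$. On the reoriented graph, $\phi$ is a flow with $0\le\phi\le1/2$.

A rounding of $\phi$ specifies a rounding of $f$ by listing the edges on which it differs from $\bar f$. For an unbiased rounding, this list has expected length

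$$M:=\|\phi\|_1.$$

Preprocessing computes $\phi$, lists its nonzero excesses, and builds tables for drawing edges in proportion to $\phi$, both globally and out of each vertex. This takes time $O(m)$.

The algorithm first runs the augmenting walks of [GKK10, LRS13] to get a biased rounding $g$. It then subtracts a small multiple of $g$ from $\phi$, exactly the multiple that Drift will leave behind.

> **Algorithm Round**
>
> Input: the preprocessed flow $\phi$.
>
> 1. Set $g=0$. While $\phi-g$ has a nonzero excess, form its residual graph and add a root $r$. Join $r$ to the vertices of positive excess, and join the vertices of negative excess to $r$, with the absolute excesses as weights. Walk randomly from $r$ back to $r$. Erase loops from the part between leaving $r$ and returning, and push one unit along the resulting path.
> 2. Let $\gamma$ be the minimum of $1/2$ and the values $\phi(e)$ with $g(e)=1$. Set $h=(\phi-\gamma g)/(1-\gamma)$.
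> 3. Output $\text{Drift}(h,g,\gamma)$, in global mode with envelope $2\phi$.

**THEOREM 5.** *For any flow $f$ with integer excesses, after $O(m)$ preprocessing, each run of* Round *outputs an independent unbiased rounding of $f$, as a list of changes to $\bar f$. Its expected running time is $O(1+M\log^2m)$.*

PROOF. In step 1, let $k$ be the sum of the positive excesses of $\phi-g$. It is an integer, is initially at most $M$, and drops by one in each iteration. The vector $g$ stays in $\{0,1\}^E$ and vanishes wherever $\phi$ does. Thus step 1 ends with a rounding of $\phi$, and $\gamma>0$.

We have $0\le h\le2\phi\le1$, and $h$ has the excesses of $\phi$. By Theorem 2, the output is a rounding of $\phi$ with conditional mean $\gamma g+(1-\gamma)h=\phi$.

It remains to bound the time. With the root added, the residual weights form a circulation. Apply Lemma 1(ii) with $S$ equal to the set of arcs leaving $r$, which has weight $k$. The walk traverses each arc $a$ at most $w(a)/k$ times in expectation. While $g(e)=0$, the arc of $e$ has weight $\phi(e)$. Summing over $k$, and writing $H=1+\ln m$, we obtain

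$$\Pr(g(e)=1\text{ at some time during step 1})\le H\phi(e). \tag{7}$$

So $\mathbf{E}\|g\|_1\le HM$ throughout this step.

The walk is simulated as in Section 2.3, with the arc into $r$ as an extra option in each trial and with one token at $r$ for each unit of positive excess. The work is then $O(M+\|g\|_1+k)$. By (1), an iteration has expected cost $O(1+HM/k)$. Hence step 1 takes expected time $O(1+MH^2)$.

By (7) and a union bound, $\Pr(\gamma<x)\le mHx$ for $0<x\le1/2$. Integrating this tail gives $\mathbf{E}\ln(1/\gamma)\le\ln(2mH)+1$. By Theorem 2, step 3 takes expected time

$$O\big(1+(M\,\mathbf{E}\ln(1/\gamma)+\mathbf{E}\|g\|_1)\log m\big)=O(1+M\log^2m).\qquad\square$$

**COROLLARY 2.** *(i) Let $X$ be an $n\times n$ doubly stochastic matrix, given by its nonzero entries. After linear preprocessing, a permutation $\pi$ with $\Pr(\pi(i)=j)=X_{ij}$ for all $i,j$ can be drawn in expected time $O(n\log^2n)$.*

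*(ii) Let $G$ be a simple $d$-regular bipartite graph with $n$ vertices on each side and $d\ge2$, stored in adjacency arrays. Without preprocessing, a perfect matching containing each edge with probability $1/d$ can be drawn in expected time $O(n\log n\log d)$.*

PROOF. For (i), regard $X$ as a flow from rows to columns. Then $M\le n$, and $\bar f$ has at most $n$ nonzero entries.

For (ii), we have $\phi=1/d$, and the adjacency arrays already provide the required sampling. During step 1, $g$ is a matching, so $\|g\|_1\le n$ and the step costs $O(n\log n)$. Moreover $\gamma=1/d$, so step 3 costs $O(n\log n\log d)$. □

## 7. THE LINEAR TIME ALGORITHM

When most edges are far from integral, $M$ is of order $m$, and Round alone does not improve on cycle canceling. In this section we first reduce $M$, which gives linear time once $m\ge n\log^2 m$. It is enough to bring most edges *close* to integers, and edges with similar values can be moved together.

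Let $b=\lceil\log m\rceil$, and let $\rho(e)$ be the distance from the current value $f(e)$ to the nearest integer. If $\rho(e)\ge1/b$, let $\sigma(e)$ be $\rho(e)$ rounded down to a multiple of $1/b$. Otherwise, let $\sigma(e)$ be $\rho(e)$ rounded down to a multiple of $1/b^2$. Call $e$ *live* if $\sigma(e)>0$. We keep the live edges in at most $2b$ buckets, according to their value of $\sigma$.

> **Algorithm FastRound**
>
> Input: an explicit flow $f$.
>
> 1. While some bucket, of value $\sigma$, contains at least $2n$ edges, take $2n$ of them. Among these, find a set $Y$ of at least $n$ edges with all undirected degrees even. Orient $Y$ along closed trails to get a circulation $o$ that is $\pm1$ on $Y$. Add $\pm\sigma o$ to $f$ with a uniformly random sign, and update the buckets.
> 2. Cancel cycles without bias among the remaining live edges, until those that are not integral form a forest.
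> 3. Preprocess the resulting flow and apply Round.

**THEOREM 6.** *For any explicitly given flow with integer excesses,* FastRound *outputs an unbiased rounding in expected time $O(m+n\log^2m)$.*

PROOF. To find $Y$, take a spanning forest of the $2n$ edges and include every edge outside it. Then include forest edges, working upward from the leaves, as needed to make the degrees even. An iteration of step 1 thus takes time $O(n)=O(|Y|)$. It preserves the excesses and the mean. Since $\sigma(e)\le\rho(e)$, it also keeps every edge between its original floor and ceiling.

Whenever an edge belongs to $Y$, it moves toward a nearest integer with conditional probability at least $1/2$. After one such move it has $\rho<1/b$. After two in a row it has $\rho<1/b^2$, and is no longer live. A fair coin takes six tosses on average to show two consecutive heads, so $\mathbf{E}\sum|Y|\le6m$. Hence step 1 takes expected time $O(m)$. The successive flows form a bounded martingale, so the step as a whole is unbiased.

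Fewer than $4bn$ edges are now live. Step 2 is the standard procedure (see [KP15]), which inserts them one at a time into a forest. If an edge closes a cycle, let $x$ and $x'$ be the amounts that can be pushed in the two directions before some edge becomes integral. Push $x$ in the first direction with probability $x'/(x+x')$, and otherwise push $x'$ in the second. Then remove the edges that have become integral. With dynamic trees [ST83] this takes $O(\log n)$ amortized time per edge, for a total of $O(n\log^2m)$.

After step 2, fewer than $n$ edges have $\rho\ge1/b^2$. Thus $M\le n/2+m/b^2$, and by Theorem 5 the last step takes expected time $O(m+n\log^2m)$. Each step preserves the mean, the excesses and the original floor and ceiling bounds, so the output is an unbiased rounding of the input. □

## 8. DISCUSSION AND CONCLUSION

The two logarithms in Theorems 3 and 5 have different sources. One is the harmonic sum over the number of marked arcs in Cycle. The other counts how often the influence of the starting flow must be halved. Theorem 4 shows that the second is unavoidable in the local model when $\delta$ is polynomially small in $FD$. We do not know whether the first can be removed. A concrete test is whether Corollary 2(ii) holds with time $O(n\log n)$, matching the biased walk of [GKK10].

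Theorem 6 leaves sparse graphs open. For $m=O(n)$, cycle canceling in time $O(n\log n)$ remains faster, and it would be interesting to have an unbiased rounding in linear time at every density.

Finally, our analysis uses only the mean of each update. One cannot ask for concentration in general, since a long half-integral cycle has just two roundings. It is natural to ask whether the negative correlation at vertices in [GKPS06] can also be obtained in output-sensitive time.
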